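\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Climbing with Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum cuts of a hierarchy are nested when the energies are climbing.
We allow scale increasingness to fail by a factor $\alpha$. For non-expansive
energies on a finite hierarchy of height $n$, there still exist nested cuts
that are minimum to within $\alpha^{2\sqrt n+9}$, whatever the number of
scales. The exponent is optimal up to an additive constant. For energies
composed by supremum, the optimal exponent is $3$.
\end{abstract}

\section{Introduction}

This note takes up the main theorem of J.~Serra and B.~R.~Kiran \cite{SK12},
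whose additive case goes back to L.~Guigues et al.\ \cite{GCL06} and to the
pruning of decision trees \cite{BFOS84}. A hierarchy of partitions is given,
with energies $\omega^1,\dots,\omega^p$ indexed by a scale. The theorem says
that the minimum cuts are nested if the energies are ``climbing'', i.e.\
$h$-increasing, scale increasing, and with single minimum cuts. Scale
increasingness is an exact requirement: a region that is preferred to one of its
subdivisions must remain so at all larger scales. After one reversal, however
slight, the theorem no longer applies. Two questions arise:
\begin{enumerate}
\item if only the reversals by more than a factor $\alpha$ are excluded, are
there nested cuts that are nearly minimum, with a loss independent of $p$?
\item if so, how large is the loss in the worst case?
\end{enumerate}

Theorem~\ref{main} answers both. On finite hierarchies of height $n$ the
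worst loss is $\alpha^{D}$ with
\[
2\sqrt n-3\ \le\ D\ \le\ 2\sqrt n+9 .
\]
The upper bound holds under one axiom, called $\alpha$-climbing, which
presupposes neither unicity nor $h$-increasingness. The axiom follows from the
absence of large reversals when the energies are non-expansive, as are those
composed by sum, supremum or infimum. The lower bound already holds for
non-expansive $h$-increasing energies. The case $\alpha=1$ contains the
nesting theorem of \cite{SK12}, and Corollary~\ref{iff} adds a converse.

The framework of \cite{SK12} was developed in \cite{SKC12,KS14} and carried to
braids of partitions in \cite{KS15,SK15}. To our knowledge, scale
increasingness remains an exact hypothesis in this line of work. It is a
single crossing condition in the sense of monotone comparative statics
\cite{MS94,CKK}. The closest results there are N.~Kukushkin's
\cite{K09,K15}. He obtains monotone selections in the presence of ties, and
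also for $\varepsilon$-optimization on a chain, provided that the relation
``better by more than $\varepsilon$'' is itself single crossing. This is
more restrictive than the absence of large reversals. Our case $\alpha=1$ is
elementary and near to these results; the contribution lies in $\alpha>1$.

Section~3 proves a combinatorial statement on the nesting of cuts, and
Section~4 the main theorem. After a small example (Section~5), we obtain the
exponent $2$ for a class of affine additive energies (Section~6) and the sharp
exponent $3$ for energies composed by supremum (Section~7). The latter
yields the exponent $3\log_2N$ for all $\alpha$-climbing energies on a
hierarchy with $N$ leaves.

\section{Hierarchies and their cuts (reminder)}

A \emph{hierarchy} $H$ of \emph{height} $n\ge1$ on a set $E$ is a chain
$\pi_0\le\dots\le\pi_n=\{E\}$ of partitions of $E$ into finitely many classes.
Here $\pi\le\sigma$ means that $\pi$ refines $\sigma$. The distinct classes
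of the $\pi_i$ are the \emph{nodes}, and those of $\pi_0$ are the
\emph{leaves}. Two nodes are nested or disjoint, and a chain of nodes has at
most $n+1$ members. Every finite rooted tree of depth at most $n$ whose inner
nodes have two sons or more represents such a hierarchy.

A \emph{cut} of a node $S$ is a partition of $S$ into nodes. The cuts of $S$
form the set $\Pi(S)$, and $\widetilde\Pi$ is the union of all the $\Pi(S)$.
We write $S$ for the cut $\{S\}$, and $\sqcup$ for the union of cuts of
disjoint nodes. When the node $S$ is a union of classes of $\pi$, these classes
form the cut $\pi|S$. A \emph{sub-hierarchy} is any hierarchy, on a node of
$H$, all of whose nodes are nodes of $H$. A \emph{pyramid} is a sequence
$x^1\le\dots\le x^p$ of cuts of $E$.

\section{Moving the cuts of a hierarchy}

\subsection{Energies and reversals}

An \emph{energy} is a map $\omega:\widetilde\Pi\to[0,\infty)$. Given energies
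$\omega^1,\dots,\omega^p$, a pyramid is \emph{$\beta$-minimum} if
\[
\omega^j(x^j)\le\beta\min_{\pi\in\Pi(E)}\omega^j(\pi),\qquad 1\le j\le p .
\]
For $c\ge1$, consider the following condition, imposed for every cut
$\{S_1,\dots,S_l\}$ of every node and all $\pi_i,\sigma_i\in\Pi(S_i)$:
\begin{equation}\label{Hc}
\omega(\pi_i)\le c\,\omega(\sigma_i)\ \text{ for all }i
\quad\Rightarrow\quad
\omega(\pi_1\sqcup\dots\sqcup\pi_l)\le
c\,\omega(\sigma_1\sqcup\dots\sqcup\sigma_l).
\end{equation}
We call $\omega$ \emph{$h$-increasing} if (\ref{Hc}) holds for $c=1$. The
energies so named in \cite{SK12} satisfy this, as one sees by replacing one part
at a time. We call $\omega$ \emph{non-expansive} if (\ref{Hc}) holds for all
$c\ge1$. Arbitrary non-negative values on the nodes, composed by sum, quadratic
sum, supremum or infimum, give non-expansive energies.

\begin{definition}
Let $\alpha\ge1$. The family $\{\omega^j\}$ is \emph{$\alpha$-scale
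increasing} if there are no scales $j<k$, node $S$ and cut $\pi\in\Pi(S)$ with
\begin{equation}\label{rev}
\omega^j(\pi)>\alpha\,\omega^j(S)\qquad\text{and}\qquad
\omega^k(S)>\alpha\,\omega^k(\pi).
\end{equation}
\end{definition}

Scale increasingness in \cite{SK12} asks that $\omega^j(S)\le\omega^j(\pi)$
imply $\omega^k(S)\le\omega^k(\pi)$, so it implies the case $\alpha=1$. The
definition is exactly what the simplest sub-hierarchies require.

\begin{proposition}\label{two}
The following are equivalent:
\begin{enumerate}
\item $\{\omega^j\}$ is $\alpha$-scale increasing;
\item for each node $S$ and each cut $\pi\ne S$ of $S$ there is an integer
$t(S,\pi)$ such that
\begin{equation}\label{thr}
\omega^j(\pi)\le\alpha\,\omega^j(S)\ \text{ if }j<t(S,\pi),\qquad
\omega^j(S)\le\alpha\,\omega^j(\pi)\ \text{ if }j\ge t(S,\pi);
\end{equation}
\item every sub-hierarchy of height $1$ has an $\alpha$-minimum pyramid.
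\end{enumerate}
\end{proposition}

\begin{proof}
A pyramid of the hierarchy $\pi\le\{S\}$ equals $\pi$ before some scale and $S$
from then on, so 2 and 3 say the same thing. Relations (\ref{thr}) and
(\ref{rev}) together would give $k<t(S,\pi)\le j$, so 2 implies 1. Under 1, take
for $t(S,\pi)-1$ the largest $k$ with $\omega^k(S)>\alpha\omega^k(\pi)$, or $0$
if there is none. Then (\ref{thr}) holds.
\end{proof}

\subsection{Calendars and moves}

A \emph{calendar} assigns an integer $t(S,\pi)$ to each node $S$ and each cut
$\pi\neq S$ of $S$. At a scale $j<t(S,\pi)$ it allows the \emph{split} of $S$
into $\pi$, and we write $S\downarrow_j\pi$. At the other scales it allows the
\emph{merger} of $\pi$ into $S$. Thus exactly one of the two operations is allowed,
and \emph{a split allowed at some scale is allowed at all smaller scales}. The
calendar plays the part of the imprecise comparator of \cite{AFHN}.

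A \emph{move} at scale $j$ applies to a cut any number of allowed operations,
on pairwise disjoint nodes. Let $d_j(\pi,\sigma)\le\infty$ be the least number
of moves at scale $j$ that lead from $\pi$ to $\sigma$. Sequences of moves
inside disjoint nodes can be run in parallel.

\subsection{Nesting a sequence of cuts}

\begin{proposition}\label{nest}
Let $H$ have height $n$. For any calendar and any cuts $r^1,\dots,r^p$ of $E$,
there is a pyramid such that $d_j(r^j,x^j)\le\lceil2\sqrt n\,\rceil+8$ for all
$j$.
\end{proposition}

The pyramid is built from its top. The difficulty is that $r^j$ may contain
nodes that were split long before, so short routes must be kept from these nodes to the
current cut. We keep direct routes from a few layers of nodes only, since each
layer costs two moves. The layers have decreasing spacings, as in jump search
\cite{Sh78}. The counting in Step 5 is modelled on that of union by rank.

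\begin{proof}
\emph{Constants.} Put $K=\lfloor n^{1/4}\rfloor$ and
$M=\lceil2\sqrt n\,\rceil+4$, so that $M\ge2K^2+4\ge4K+1$. Let $q\ge0$ be the
largest integer with $M-2q\ge4K+1$. Put
\[
g_0=-1,\qquad g_{k+1}=g_k+M-2k\quad(0\le k\le q).
\]
We have $(M-2q-1)^2\le(4K+1)^2\le20K^2+5\le20\sqrt n+5$. Hence
\[
4(g_{q+1}+1)=(M+1)^2-(M-2q-1)^2\ge(2\sqrt n+5)^2-20\sqrt n-5\ge4n ,
\]
that is, $g_{q+1}\ge n-1$.

\medskip
\emph{Invariants.} Start from $x^{p+1}=E$. Stage $j$, for $j=p,\dots,1$,
builds $x^j\le x^{j+1}$. A node is \emph{broken} if it strictly contains a class
of the latest cut. Otherwise it lies inside such a class and is \emph{whole}. A
\emph{camp} is a class of any of the cuts built so far; it is either broken or a
class of the latest cut. Its \emph{generation} is the number of camps that
strictly contain it. New camps contain no older camp, so generations never
change. An \emph{anchor} is a broken camp whose generation is one of
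$g_1,\dots,g_q$.

When a node $V$ breaks, it receives for good a \emph{record} $w(V)\in\Pi(V)$ and
a label, \emph{firm} or \emph{loose}. The \emph{rank} of a node $W$ is the
largest $a\ge0$ for which there is a sequence $V_0,\dots,V_a=W$ in which, for each
$b<a$, the node $V_b$ is loose and $V_{b+1}$ is a class of $w(V_b)$. We maintain three
properties.
\begin{itemize}
\item[(A)] If $V$ broke at stage $i$, then $V\downarrow_iw(V)$ and
$w(V)\le x^i|V$, with equality when $V$ is firm. Broken camps are firm.
\item[(B)] After stage $i$, every anchor $C$ satisfies $C\downarrow_ix^i|C$.
\item[(C)] All ranks are at most $3$.
\end{itemize}
They hold initially. By (A), the classes of a record are still whole at the end
of the stage that creates it. The rank of a node is therefore final at the start
of the stage in which it breaks.

We now describe stage $j$. Write $x=x^{j+1}$. All moves are at scale $j$, where
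the splits supplied by (A) and (B) are still allowed.

\medskip
\emph{Step 1: removing the loose nodes.} Starting from $r^j$, split every loose
class into its record, and do this three times in all. A loose class present
after $b$ of these moves has rank at least $b$. A loose node of rank $3$ would
give rank $4$ to the classes of its record, so no loose class is left. In a
fourth move, split every firm class into its record. We obtain a cut $y$ with
$d_j(r^j,y)\le4$, each class of which is whole or is a broken camp.

Call \emph{pieces} the broken classes of $y$, and the classes of $x$ contained in
none of them. The pieces partition $E$. Each is a union of classes of $x$, and
also of classes of $y$.

\medskip
\emph{Step 2: the broken pieces.} We claim that a camp $V$ of generation $\gamma$,
with $g_k<\gamma\le g_{k+1}$, satisfies
\[
d_j(V,x|V)\le g_{k+1}-\gamma+1 .
\]
This is clear if $V$ is a class of $x$, and it follows from (B) if $V$ is an anchor.
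Otherwise split $V$ into its record, whose classes are camps of generation
$\gamma+1$ by (A). If $\gamma<g_{k+1}$, conclude by descending induction on
$\gamma$. If $\gamma=g_{k+1}$, then $k=q$ because $V$ is not an anchor. So
$\gamma+1\ge n$, and these camps are leaves, hence classes of $x$. The claim is
proved.

A broken camp has generation at most $n-1$, so it falls in one of these
ranges, and $k$ is then the number of anchors that strictly contain it. Hence
\begin{equation}\label{time}
d_j(V,x|V)\le M-2k\quad\text{for a broken piece $V$ strictly inside exactly $k$
anchors.}
\end{equation}

\medskip
\emph{Step 3: the whole pieces.} Let the piece $S$ be a class of $x$. \emph{Mark}
a node $V\subseteq S$ if fewer than $K$ nodes $V'$, with
$V\subsetneq V'\subseteq S$, have a rank at least that of $V$. The node $S$ is
marked. A chain of marked nodes has at most $K$ members of each rank, hence at
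most $4K$ members. Give each marked node $V$ a number, the size of the longest chain of
marked nodes contained in $V$. Distinct nodes with the same number are disjoint.

Start from $y|S$. In a first move, merge the maximal nodes among those $V\subseteq S$
that strictly contain a class of $y$ and for which the merger of $y|V$ is
allowed. Then, for $b=1,\dots,4K$, merge in one move every marked node of number
$b$ that strictly contains a class of the current cut and whose merger is
allowed. We reach a cut $z_S\ge y|S$ in at most $4K+1\le M-2q$ moves. If
$V\subseteq S$ strictly contains a class of $z_S$, then
\begin{equation}\label{loc}
V\downarrow_jy|V,\qquad\text{and}\qquad V\downarrow_jz_S|V\ \text{ if $V$ is
marked.}
\end{equation}
Indeed, if the first relation failed, the first move would have merged $V$ or a
node containing it. For the second, $V$ was not merged at its turn, and only the
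merger of a node containing $V$ could have changed the cut on $V$ afterwards.

\medskip
\emph{Step 4: the anchors.} Let $z$ be the cut equal to $x$ on the broken pieces
and to $z_S$ on each whole piece $S$. Then $z\le x$. For $k=q,\dots,1$, examine
the anchors $C$ of generation $g_k$. If $C\downarrow_jz|C$, do nothing. Otherwise
\emph{reset} $C$: merge $z|C$ into $C$, then split $C$ into $x|C$, as (B)
permits, and update $z$ accordingly. Let $x^j\le x$ be the final cut.

Let us count the moves. Suppose that $C$, of generation $g_k$, is reset. By (B)
we had $z|C\ne x|C$ at that moment, so $C$ is not contained in a broken piece.
Being broken, it is not contained in a whole piece either. It therefore strictly
contains every piece that it meets. Run Steps 2 and 3 in parallel on all the
pieces, starting from $y$. By (\ref{time}) and Step 3, the pieces inside $C$ are
finished after $M-2k$ moves. Place the resets of generation $g_k$ at moves
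$M-2k+1$ and $M-2k+2$, which also come after all resets of later generations.
This gives $d_j(y,x^j)\le M$, and so $d_j(r^j,x^j)\le M+4$, as required.

A node $V$ that breaks at this stage lies in a whole piece $S$ with
$x^j|S=z_S$. If $V$ is marked, declare it firm with $w(V)=x^j|V$. If not,
declare it loose with $w(V)=y|V$. A camp that breaks now is a whole piece, so it is
marked. Thus (\ref{loc}) gives (A), and also (B) for the new anchors. If an old anchor
$C$ is reset, or lies inside an anchor that is reset, then $x^j|C=x|C$.
Otherwise $x^j|C$ is the cut accepted when $C$ was examined. In both cases (B) holds.

\medskip
\emph{Step 5: the ranks.} It remains to prove (C). Fix a leaf $e$. For
$i\ge j$, let $A_i$ be the set of nodes that contain $e$ and broke at stage $i$.
These sets are disjoint, and have at most $n$ elements in all. The records of
the loose nodes of $A_i$ are restrictions of one cut, so they have the same class
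$W_i$ containing $e$. Say that $i$ is a child of $i'$ if $A_i$ has a loose node and
$W_i\in A_{i'}$. Then $i'<i$, so this defines a forest. Let $N_i$ be the sum of
the $|A_{i''}|$, where $i''$ runs over $i$ and its descendants. We show, by
induction on $a$, that
\[
A_i\text{ has a loose node of rank}\ge a\quad\Rightarrow\quad N_i\ge(K+1)^{a+1}.
\]
Such a node was unmarked. Together with $K$ of its ancestors in the same piece,
it provides $K+1$ nodes of $A_i$ of rank at least $a$. This settles $a=0$. If
$a\ge1$, each of these nodes equals some $W_{i''}$, where $A_{i''}$ has a loose
node of rank at least $a-1$. These $i''$ are $K+1$ distinct children of $i$, and
the induction goes through.

A node of rank $4$ or more would require a loose node of rank $3$ or more. Taking $e$
inside the latter, we would get $n\ge(K+1)^4$, which is false.
\end{proof}

\section{$\alpha$-climbing energies}

\begin{definition}
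A family $\{\omega^j,1\le j\le p\}$ is \emph{$\alpha$-climbing} if there is a
calendar such that, for every $j$, one move at scale $j$ from a cut $\pi$ of $E$
to a cut $\sigma$ implies $\omega^j(\sigma)\le\alpha\,\omega^j(\pi)$.
\end{definition}

Only the energies of the cuts of $E$ are involved. Sums, suprema and infima of
$\alpha$-climbing families with a common calendar are again $\alpha$-climbing.

\begin{proposition}\label{suff}
An $\alpha$-scale increasing family of non-expansive energies is
$\alpha$-climbing. A $1$-scale increasing family of $h$-increasing energies is
$1$-climbing. In particular, the climbing energies of \cite{SK12} are
$1$-climbing.
\end{proposition}

\begin{proof}
Take the calendar (\ref{thr}). Apply (\ref{Hc}), with $c=\alpha$, to the cut of
$E$ formed by the nodes on which the move acts and by the untouched classes.
\end{proof}

\begin{theorem}\label{main}
(i) Every $\alpha$-climbing family on a hierarchy of height $n$ has an
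$\alpha^{\lceil2\sqrt n\,\rceil+8}$-minimum pyramid.

(ii) For every $\alpha>1$ and $n\ge3$, there are a hierarchy of height $n$ and a
finite $\alpha$-scale increasing family of non-expansive energies on it that has no
$\alpha^{2\sqrt n-3}$-minimum pyramid.
\end{theorem}

\begin{proof}[Proof of (i)]
Apply Proposition~\ref{nest}, with a minimum cut of $\omega^j$ as $r^j$.
\end{proof}

Part (ii) rests on a family of counter-examples. To describe them we take
logarithms and list the scales in decreasing order. A \emph{table} on a tree of
root $U$ is a sequence of \emph{rows} $v_1,\dots,v_p:\widetilde\Pi\to\mathbb Z$
with the three properties below. A row $v$ is said to \emph{approve} the cut
$\pi$ of $S$ if $v(\pi)\le v(S)-2$.
\begin{itemize}
\item[(T1)] For each row $v$ and each node with sons $S_1,\dots,S_l$, we have
\[
v(\pi_1\sqcup\dots\sqcup\pi_l)=\Phi(v(\pi_1),\dots,v(\pi_l)),\qquad \pi_i\in\Pi(S_i).
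\]
Here $\Phi$ depends on the row and on the node. It is built from variables and integer
constants by $\max$, $\min$ and the addition of integer constants.
\item[(T2)] If a row approves the cut $\pi$ of $S$, then every later row $v$ satisfies
$v(\pi)\le v(S)+1$.
\item[(T3)] Each row is $\le0$ on some cut of $U$.
\end{itemize}
A \emph{descent} is a sequence $x_1\ge\dots\ge x_p$ of cuts of $U$. The table
\emph{forces} $R$ if every descent has $v_t(x_t)\ge R$ for some $t$. It has
\emph{type} $(R,\ell)$ if, for every descent, there is a $t$ such that
\[
v_t(x_t)\ge R+2,\qquad\text{or else}\qquad v_t(x_t)\ge R\ \text{ and }\
v_t(U)\le\ell .
\]

\begin{lemma}\label{step}
Let $R\ge0$ and $-1\le\ell\le R$ be integers. If a tree $G$ carries a table of
type $(R,\ell)$, then some tree whose depth is greater by one carries a table of type
$(R,\ell-1)$.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_p$ be the table on $G$. Call $t$ \emph{low} if $v_t$ is
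$\le\ell$ at the root of $G$. Put
\[
m=R-\ell+1,\qquad L_i=R+1-i,\qquad Z=R+2,
\]
so that $L_1=R$ and $L_m=\ell$. Put $c_i=2$ for $1\le i<m$, and $c_m=0$.

\medskip
\emph{The tree.} A word $u=t_0\dots t_{i-1}$ over $\{1,\dots,p\}$, of length
$0\le i\le m$, is \emph{admissible} if $t_1,\dots,t_{i-1}$ are low. Under a new
root $U$, hang one copy $G_u$ of $G$ for each admissible word $u$.

\medskip
\emph{The rows inside the copies.} The new table has an initial row, followed by
one row for each word $ut$ with $u$ admissible and non-empty and $1\le t\le p$. These rows are in
dictionary order, a word coming before its extensions. In a row whose word
begins with $ut$, the copy $G_u$ is \emph{active} and carries the values $v_t$.
The rows where $G_u$ is active are consecutive. In them it runs through
$v_1,\dots,v_p$ in order, each at least once. Afterwards it keeps $v_p$. Before, it
is \emph{idle}: its one-class cuts have value $-Z$ and its other cuts have value
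$Z$. Idle values approve nothing, so (T1) and (T2) hold at all nodes of the
copies.

\medskip
\emph{The rows at the root.} Let $\pi\ne U$ be a cut of $U$. Let $b$ be the
largest value of its restrictions to the idle copies, with $b=-Z$ if there is no
idle copy. The initial row gives the value $b$ to $\pi$ and the value $Z$ to $U$.

In the row of a word $w=t_0\dots t_i$, where $1\le i\le m$, let $a_k$ be the value
of $\pi$ on the active copy $G_{t_0\dots t_{k-1}}$, for $1\le k\le i$. Let $a_0$ be
the minimum of $R$ and of the value of $\pi$ on $G_\emptyset$. For a given $\pi$,
the number $a_0$ depends on $t_0$ only. Define
\begin{align*}
B&=\min\{a_0,\max\{a_{i-1},L_i\}\},\\
v_w(\pi)&=\max\{b,\ B,\ \min\{B+c_i,a_i\}\},\qquad v_w(U)=L_i+c_i-1 .
\end{align*}
Property (T1) is clear. For (T3), take the root in each idle copy and a cut of
value $\le0$ in each active copy.

\medskip
\emph{Property (T2) at $U$.} Approved cuts of $U$ have two properties.
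\begin{itemize}
\item[(a)] A cut approved by a row contains the root of each copy idle in that row.
Otherwise its value would be at least $Z$.
\item[(b)] A cut approved by the row $t_0\dots t_i$ has $a_0\le L_i-1$ in that row. Indeed
$B\le L_i+c_i-3\le L_i-1$, which forces $B=a_0$.
\end{itemize}
Let $\pi$ be approved by a row $w'$ that precedes $w=t_0\dots t_i$. It suffices to show
that $B\le L_i$ in row $w$, since $b=-Z$ there by (a), so that then
$v_w(\pi)\le L_i+c_i=v_w(U)+1$.

If $i=1$, then $B\le a_0\le R=L_1$. Let $i\ge2$ and $u=t_0\dots t_{i-2}$. If $G_u$
is idle in $w'$, then $\pi$ contains its root by (a). As $t_{i-1}$ is low, we get
$a_{i-1}\le\ell\le L_i$, whence $B\le L_i$. Otherwise $G_u$, which is active in $w$,
is already active in $w'$. The word $w'$ then begins with $t_0$ and has at least
$i$ letters. By (b), $a_0\le L_{i-1}-1=L_i$, and again $B\le L_i$.

\medskip
\emph{The type.} Consider a descent whose values are all $\le R+1$. It differs
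from $U$ in the initial row, hence in every row. Let $u$ be admissible. For each
$t$, choose among the rows beginning with $ut$ one where the value of the descent on
$G_u$ is least. The restrictions to $G_u$ in these $p$ rows form a descent for the
table on $G$. So there is a letter $t$ with the following property:
\begin{quote}
in all rows beginning with $ut$ the value on $G_u$ is $\ge R$, and it is even
$\ge R+2$ unless $t$ is low.
\end{quote}
Let $t_0$ be such a letter for the empty word. Suppose that an admissible word
$t_0\dots t_{i-1}$, with $1\le i<m$, has been built by such choices, and let $t_i$
be such a letter for it. In the row $t_0\dots t_i$ the descent has $a_0=R$ and
$a_{i-1}\ge R$, so $B=R$. If $t_i$ were not low, we would have $a_i\ge R+2$ and a
value $\ge R+2$, which is excluded. Hence $t_0\dots t_i$ is admissible.

We thus reach an admissible word $u$ of length $m$. In the row $u1$ the descent has
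value at least $B=R$, whereas $U$ has value $L_m-1=\ell-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} (ii)]
Suppose that a table forces $R\ge0$. Truncate from above at $R$ the values of
all cuts of the root. This creates no new approval and preserves (T1)--(T3), so we
get a table of type $(R,R)$. Apply Lemma~\ref{step} $R+2$ times, to reach type
$(R,-2)$. In each row where the root has value $\le-2$, add $2$ to the values of
all cuts of the root. Properties (T1)--(T3) persist, and the table now forces
$R+2$. The depth has grown by $R+2$.

A single leaf, with one row of value $0$, forces $0$. Hence, for every $s$, some
tree of depth $2+4+\dots+2s=s(s+1)$ carries a table that forces $2s$. Take
$s=\lfloor\sqrt{n+1/4}-1/2\rfloor$. Then $s(s+1)\le n$ and $2s>2\sqrt n-3$.

Put $\omega^j=\alpha^{v_{p+1-j}}$. By (T2) this family is $\alpha$-scale
increasing. Each $\Phi$ in (T1) is non-decreasing, and it grows by at most
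$\delta\ge0$ when all its variables grow by $\delta$. An induction from the nodes
$S_i$ upwards, with $\delta=\log_\alpha c$, gives (\ref{Hc}), so the energies are
non-expansive. A pyramid read backwards is a descent. It therefore has energy at
least $\alpha^{2s}$ at some scale, where the minimum is at most $1$ by (T3).
\end{proof}

The theorem of \cite{SK12} is worded as an equivalence, its necessity part being
an example where nesting fails without scale increasingness. On one given
hierarchy the converse does not hold. Take $E=\{1,2,3\}$ with the inner node
$S=\{1,2\}$, and additive energies equal to $0$ on $E$ and to $1$ on the singletons,
with $\omega^1(S)=1$ and $\omega^2(S)=3$. The minimum cut is $E$ at both scales,
in spite of the reversal at $S$. An equivalence is obtained by including the
sub-hierarchies.

\begin{corollary}\label{iff}
(a) A family of $h$-increasing energies has a pyramid of minimum cuts on every
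sub-hierarchy of $H$ if and only if it is $1$-scale increasing.

(b) If a family of non-expansive energies has an $\alpha$-minimum pyramid on
every sub-hierarchy of height $1$, then it has an
$\alpha^{\lceil2\sqrt n\,\rceil+8}$-minimum pyramid on every sub-hierarchy of height
$n$.
\end{corollary}

\begin{proof}
Sub-hierarchies inherit (\ref{Hc}) and $\alpha$-scale increasingness. Combine
Propositions~\ref{two} and \ref{suff} with Theorem~\ref{main} (i).
\end{proof}

\section{A worked example}\label{example}

The trees of Lemma~\ref{step} are very large, but a loss of $\alpha^3$ already
occurs with eight points. Let $E=\{1,\dots,8\}$, the nodes being the singletons and
the sets $U_i=\{i,\dots,8\}$. Each cut of $E$ contains exactly one $U_i$. Let $\alpha>1$. Give the
energy $0$ to $\{1\},\dots,\{7\}$, and put $\omega^{9-t}(U_i)=\alpha^{a_{ti}}$, with
the exponents $a_{ti}$ below. Composition by sum and by supremum then give the
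same energies.
\[
\begin{array}{c|cccccccc|l}
t\backslash i&1&2&3&4&5&6&7&8&\text{pairs }i<i'\text{ with }a_{ti'}\le a_{ti}-2\\ \hline
1&\mathbf3&0&3&3&3&3&3&3&12\\
2&2&\mathbf3&1&0&3&3&3&3&14,\ 23,\ 24\\
3&1&2&\mathbf3&2&0&3&3&3&25,\ 35,\ 45\\
4&2&2&0&\mathbf3&1&3&3&3&13,\ 23,\ 45\\
5&1&2&2&2&\mathbf3&1&0&3&27,\ 37,\ 47,\ 56,\ 57\\
6&1&1&1&1&2&\mathbf3&2&0&58,\ 68,\ 78\\
7&1&2&2&2&2&0&\mathbf3&1&26,\ 36,\ 46,\ 56,\ 78\\
8&0&1&1&1&2&2&2&\mathbf3&
\end{array}
\]
Each pair listed in a row satisfies $a_{ti'}\le a_{ti}+1$ in all the rows below
it. The family is thus $\alpha$-scale increasing, and its minimum is $1$ at every
scale. A pyramid picks in row $t$ a column $i(t)$ that is non-decreasing in $t$.
A non-decreasing map of $\{1,\dots,8\}$ into itself has a fixed point. So every
pyramid meets the diagonal, where its energy is $\alpha^3$.

\section{Additive energies}

An energy is \emph{additive} if its value on a cut is the sum of its values on
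the classes. Such energies are non-expansive, so Theorem~\ref{main} (i) applies to
every $\alpha$-scale increasing family of them. For the affine families of
\cite{GCL06} one can do better. The hypothesis below holds with $\alpha=1$ when the
regularization term $\rho$ is subadditive, as it is for the length of the frontiers.

\begin{proposition}
Let $\omega^j=\varphi+\lambda_j\rho$, where $\varphi,\rho$ are additive energies and
$0\le\lambda_1\le\dots\le\lambda_p$. Suppose that every node $S$ and every
$\pi\in\Pi(S)$ satisfy $\varphi(\pi)\le\alpha\varphi(S)$ or
$\rho(S)\le\alpha\rho(\pi)$. Then there is an $\alpha^2$-minimum pyramid.
\end{proposition}

\begin{proof}
Call $S$ \emph{regular} if $\rho(S)\le\alpha\rho(\pi)$ for all $\pi\in\Pi(S)$. If $S$
is not regular, let $\pi$ minimize $\rho$ on $\Pi(S)$. The classes of $\pi$ are
regular. Since $\rho(S)>\alpha\rho(\pi)$, we have $\varphi(\pi)\le\alpha\varphi(S)$,
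and so $\omega^j(\pi)\le\alpha\omega^j(S)$. Let $y^j$ minimize $\omega^j$ among the
cuts of $E$ with regular classes. It follows that
$\omega^j(y^j)\le\alpha\min_{\Pi(E)}\omega^j$.

Let $x^k$ consist of the maximal classes of $y^1,\dots,y^k$. These cuts form a pyramid.
A class $S$ of $x^k$ belongs to some $y^j$ with $j\le k$, and it is a union of classes
of $y^k$. The choice of $y^j$ gives $\omega^j(S)\le\omega^j(y^k|S)$. As $S$ is regular,
\[
\omega^k(S)=\omega^j(S)+(\lambda_k-\lambda_j)\rho(S)\le\alpha\,\omega^k(y^k|S).
\]
Summing over $S$ gives $\omega^k(x^k)\le\alpha\,\omega^k(y^k)$.
\end{proof}

\section{Energies composed by supremum}

Suppose now that $\omega^j(\pi)$ is the maximum of $\omega^j$ over the classes of
$\pi$. The loss then no longer grows with the hierarchy.

\begin{theorem}\label{sup}
Every $\alpha$-scale increasing family of energies composed by supremum has an
$\alpha^3$-minimum pyramid. For every $\alpha>1$, the exponent $3$ cannot be lowered.
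\end{theorem}

\begin{proof}
Section~\ref{example} proves the last assertion. For the first, build
$x^{p+1}=E\ge x^p\ge\dots\ge x^1$, with broken and whole nodes as in
Proposition~\ref{nest}. After stage $i$, each broken node $V$ will have a cut
$w(V)\le x^i|V$ such that $\omega^k(V)>\alpha\,\omega^k(w(V))$ for some $k\ge i$.
This time $w(V)$ may be replaced in later stages.

At stage $j$, let $\mu$ be the minimum of $\omega^j$ on $\Pi(E)$. As (\ref{rev}) is excluded,
\begin{equation}\label{w}
\omega^j(w(V))\le\alpha\,\omega^j(V)\qquad\text{for every broken }V.
\end{equation}
In a minimum cut, replace each broken class $V$ by $w(V)$. We get a cut
$y\le x^{j+1}$ with $\omega^j(y)\le\alpha\mu$. Let $x^j$ consist of the maximal
nodes among the whole nodes of energy $\le\alpha^3\mu$. Then
$y\le x^j\le x^{j+1}$ and $\omega^j(x^j)\le\alpha^3\mu$.

A node $V$ that breaks now has $\omega^j(V)>\alpha^3\mu$. If $V$ was already broken
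and $w(V)\not\le x^j|V$, then some class of $w(V)$ breaks now. In that case
$\omega^j(w(V))>\alpha^3\mu$, and (\ref{w}) gives $\omega^j(V)>\alpha^2\mu$. In both
cases $\omega^j(V)>\alpha\,\omega^j(y|V)$, so we may put $w(V)=y|V$. The other
broken nodes keep their cuts $w(V)$.
\end{proof}

\subsection{A bound by the number of leaves}

Theorem~\ref{sup} has a consequence for all $\alpha$-climbing families. It improves on
Theorem~\ref{main} (i) for tall and thin hierarchies. The proof uses the heavy paths of
\cite{ST83}.

\begin{theorem}
Every $\alpha$-climbing family on a hierarchy with $N$ leaves has an
$\alpha^{3\lfloor\log_2N\rfloor}$-minimum pyramid.
\end{theorem}

\begin{proof}
We show by induction on $N$ that, for any calendar and any cuts $r^j$, some pyramid
satisfies $d_j(r^j,x^j)\le3\lfloor\log_2N\rfloor$. Taking minimum cuts as the $r^j$ then
gives the theorem. The case $N=1$ is trivial.

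Let $E=U_1\supset\dots\supset U_m$ descend to a leaf, always through a son with the
most leaves. Call \emph{teeth} the other sons of the $U_i$. Each tooth has at most
$N/2$ leaves. Put
\[
f^j(i)=\min\bigl\{4,\ \min\{d_j(r^j,\pi):\pi\in\Pi(E),\ U_i\in\pi\}\bigr\}.
\]
Suppose that $i<i'$ and $f^k(i)\ge f^k(i')+2$. Choose a cut $\pi$ that contains $U_{i'}$, with
$d_k(r^k,\pi)=f^k(i')$. The merger of $\pi|U_i$ cannot be allowed at scale $k$. So the split
is allowed at all scales $j\le k$, and at these scales $f^j(i')\le f^j(i)+1$.

Consider the sub-hierarchy whose nodes are the $U_i$ and the teeth. Give the energy
$2^{f^j(i)}$ to $U_i$ and $0$ to the teeth, and compose by supremum. We have just seen
that this family is $2$-scale increasing. Its minimum is $1$, because $r^j$ contains
some $U_i$. By Theorem~\ref{sup} there are indices $i_1\ge\dots\ge i_p$, and cuts $z^j$ of
$H$ containing $U_{i_j}$, such that $d_j(r^j,z^j)\le3$.

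The scales $j$ at which a tooth $T$ lies outside $U_{i_j}$ form an initial segment.
Apply the induction hypothesis inside $T$, at these scales, to the cuts $z^j|T$. Let $x^j$
consist of $U_{i_j}$ and of the cuts so obtained in the teeth outside it. The $x^j$ form a
pyramid. The teeth can be processed in parallel, so
$d_j(r^j,x^j)\le3+3\lfloor\log_2(N/2)\rfloor$.
\end{proof}

\section{Conclusion}

For non-expansive energies, nesting survives an approximate scale increasingness, at a
price that does not depend on the number of scales. Its worst exponent is
$2\sqrt n+O(1)$ at height $n$, and exactly $3$ under composition by supremum. Two points
remain open. The energies of Theorem~\ref{main} (ii) mix suprema and infima, and we do
not know whether a bounded exponent suffices for all additive energies. Nor do we know
the optimal exponent as a function of the number of leaves.

\end{document}
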